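# A Short Convergence Proof for the Zhang–El-Bakry Algorithm for Locating Weighted Centers in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and El-Bakry modified the Mizuno-Todd-Ye predictor-corrector algorithm so that it locates a prescribed weighted center of the solution set of a linear program. Their theorem concerns nonterminating runs from a strictly feasible point near the weighted central path. It asserts that the duality gap and the iterates converge superlinearly, the latter to the center. Under the usual assumptions on the initial gap and the weights, it also gives an $O(\sqrt nL)$ iteration bound. In this note, we give a short, self-contained proof of the whole theorem. One elementary estimate for the Newton system controls the corrector step, the predictor step and the distance to the center. Beyond the existence of the center, no result of interior-point theory is assumed.

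**Keywords:** Predictor-corrector algorithm, weighted center, superlinear convergence, error bound.

**Abbreviated Title:** A Short Convergence Proof

## 1 Introduction

When a linear program has many solutions, one may prefer a solution that lies well inside the solution set. Motivated by Data Envelopment Analysis, Zhang and El-Bakry (Ref. 1) designed an interior-point algorithm that converges to a weighted analytic center of this set. Our objective is to prove their main result, Theorem 4.1 of their report, as simply as possible.

The original proof rests on three substantial outside results:

- the Zhang-Tapia criterion for convergence to a center (Ref. 2);
- the theorem of Ye, Güler, Tapia and Zhang (Ref. 3) that the predictor step is at most a constant times the duality gap; see also Mehrotra (Ref. 4);
- Hoffman's error bound (Ref. 5).

The usual proof of the second result separates large from small variables and estimates the large part of the step through a weighted least-squares problem; see (Ref. 3) or Chapter 7 of (Ref. 6). Convergence to the analytic center was later studied for the unmodified algorithm by Gonzaga and Tapia (Ref. 7), and for a class of algorithms by Bonnans and Gonzaga (Ref. 8).

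We replace all three results by Lemma 4.2, which compares an iterate with two points obtained from the Newton system *at the center*. The proof needs no separate estimates for large and small variables, no weighted least-squares problem, and neither the existence nor the limit of the central path.

The ingredients have precedents. Comparing a Newton step with the displacement to a nearby solution is a known device; see Monteiro and Wright (Ref. 9), Tseng (Ref. 10) and, for a comparison point that ignores the cone constraints, Potra and Sheng (Ref. 11). Nesterov and Tunçel (Ref. 12) also avoid separating large from small variables, assuming a sharp dual solution. Our second comparison point lies on the limiting tangent of the weighted path, which was studied by Adler and Monteiro (Ref. 13). Error bounds near weighted paths in semidefinite programming were studied by Chua (Ref. 14). Our contribution is the short common derivation of the two estimates and the resulting proof of the theorem.

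We consider the pair of linear programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\},\tag{1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. Since $y=(AA^T)^{-1}A(c-z)$, every convergence statement for $z$ carries over to $y$, and we work with pairs $p=(x,z)$. Products, quotients and square roots of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

Let $\mathcal F$ be the set of feasible pairs and $\mathcal F_+$ the set of strictly positive ones. We assume $\mathcal F_+\neq\emptyset$. The solution set is $\mathcal S=\{p\in\mathcal F: xz=0\}$. Differences of feasible pairs lie in the $n$-dimensional space

$$V=\ker A\times\operatorname{range}A^T,$$

and $u^Tv=0$ for every $(u,v)\in V$. In particular,

$$x^Tz'+z^Tx'=x^Tz+x'^Tz'\qquad\text{for }(x,z),(x',z')\in\mathcal F.\tag{2}$$

Fix a weight vector $w>0$ with $e^Tw=n$, and let $\omega=\min(w)\le1$. The center is defined as in (Ref. 1), using two classical facts. First, $\mathcal S$ is nonempty and compact. Second, by the Goldman-Tucker theorem (Ref. 15), the sets

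$$I_x^+=\{i: x_i>0\text{ for some }p\in\mathcal S\},\qquad I_z^+=\{i: z_i>0\text{ for some }p\in\mathcal S\}$$

partition $\{1,\dots,n\}$. The *$w$-center* $p^*=(x^*,z^*)$ is the maximizer over $\mathcal S$ of

$$\psi(p)=\prod_{i\in I_x^+}x_i^{w_i}\prod_{i\in I_z^+}z_i^{w_i}.\tag{3}$$

It is strictly complementary: for each $i$, exactly one of $x_i^*$ and $z_i^*$ is positive.

Section 2 recalls the predictor-corrector framework and proves the basic estimate. Section 3 states the Zhang–El-Bakry algorithm and analyzes one iteration. The theorem is proved in Section 4, and Section 5 closes with some remarks.

## 2 Predictor-Corrector Algorithm

For $p\in\mathcal F$, write $\mu=x^Tz/n$. The neighborhoods of the weighted central path are

$$\mathcal N_w(\theta)=\{p\in\mathcal F:\|xz-\mu w\|\le\theta\omega\mu\},\qquad\theta\ge0.$$

When $\mu>0$, we measure centrality by $\delta=\|xz-\mu w\|/(\omega\mu)$. Observe that

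$$p\in\mathcal N_w(1/2),\ \mu>0\quad\Longrightarrow\quad\min(xz)\ge\omega\mu/2\ \text{ and }\ p\in\mathcal F_+.\tag{4}$$

For any $p=(x,z)\in\mathbf R^{2n}$, define the linear map

$$J_p:V\to\mathbf R^n,\qquad J_p(u,v)=zu+xv,$$

so that

$$(x+u)(z+v)=xz+J_p(u,v)+uv.\tag{5}$$

At $p\in\mathcal F_+$, the *predictor step* is the solution $d\in V$ of $J_pd=-xz$. The *corrector step* is the solution of $J_pd=\mu w-xz$. The algorithm of Mizuno, Todd and Ye (Ref. 16) takes $w=e$ and a fixed $\beta\in(0,1/4]$. From a point of $\mathcal N_e(\beta)$, it follows the predictor step to the boundary of $\mathcal N_e(2\beta)$ and then takes a full corrector step.

All our bounds on Newton systems come from the following standard estimate; compare (Ref. 16).

**Lemma 2.1** Let $p=(x,z)>0$, not necessarily feasible. Let $(u,v)\in V$ and $r=J_p(u,v)$. Then

$$\|uv\|\le\tfrac12\|r/\sqrt{xz}\|^2\qquad\text{and}\qquad\|(u/x,\,v/z)\|\le\|r\|/\min(xz).$$

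**Proof:** The vectors $\tilde u=u\sqrt{z/x}$ and $\tilde v=v\sqrt{x/z}$ are orthogonal and have sum $r/\sqrt{xz}$. Hence

$$\|\tilde u\|^2+\|\tilde v\|^2=\|r/\sqrt{xz}\|^2.$$

The first bound follows from $\|uv\|=\|\tilde u\tilde v\|\le\|\tilde u\|\|\tilde v\|$. The second follows from $u/x=\tilde u/\sqrt{xz}$ and $v/z=\tilde v/\sqrt{xz}$. $\square$

In particular, $J_p$ is injective for $p>0$. Since $\dim V=n$, both steps exist and are unique.

## 3 Modified Algorithm

Zhang and El-Bakry allow arbitrary weights and let the neighborhoods shrink. Below, $\mu_k$ and $\delta_k$ are the values of $\mu$ and $\delta$ at the iterate $p^k=(x^k,z^k)$.

**Algorithm 3.1 (Zhang–El-Bakry)**

Choose $\lambda\in(0,1)$, $\beta\in(0,1/4]$ and $p^0\in\mathcal F_+\cap\mathcal N_w(\beta)$. For $k=0,1,2,\dots$, do

(1) Compute the predictor step $d^k=(u^k,v^k)$ at $p^k$, and set

$$\xi_k=\frac{\|u^kv^k\|}{\omega\mu_k},\qquad\beta_k=\min\Big(\beta,\ \frac{\xi_k^{1-\lambda}+\delta_k}{2}\Big),\tag{6}$$

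$$\alpha_k=\max\{t\in(0,1]:p^k+td^k\in\mathcal N_w(2\beta_k)\},\qquad\hat p^k=p^k+\alpha_kd^k.$$

(2) Compute the corrector step $\hat d^k$ at $\hat p^k$, and set $p^{k+1}=\hat p^k+\hat d^k$.

If $\alpha_k=1$, then $\hat p^k$ is an exact solution and the algorithm stops. We adopt the standing assumption of (Ref. 1) that $\alpha_k<1$ for all $k$.

The next lemma condenses the one-iteration analysis of (Refs. 1, 16). We retain the quadratic bound on $\delta_{k+1}$, since it will give the rate of the iterates.

**Lemma 3.1** The iterates are well defined and lie in $\mathcal F_+\cap\mathcal N_w(\beta)$. Moreover,

$$\mu_{k+1}/\mu_k=1-\alpha_k\le\alpha_k^2\max(\xi_k/\beta,\ \xi_k^\lambda),\tag{7}$$

$$\delta_{k+1}\le4\beta_k^2\le\beta_k.\tag{8}$$

**Proof:** Suppose inductively that $p^k\in\mathcal F_+\cap\mathcal N_w(\beta)$, and drop the index $k$ except in $\beta_k$. By (5),

$$(x+tu)(z+tv)=(1-t)xz+t^2uv.\tag{9}$$

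If $\xi=0$, these products are positive for $0\le t<1$. By continuity $p+d\in\mathcal S$, so $\alpha=1$, which is excluded. Thus $\xi>0$ and

$$2\beta_k-\delta\ge\min(\beta,\xi^{1-\lambda})>0.\tag{10}$$

All small $t>0$ are therefore admissible, and $\alpha$ exists because the neighborhood is closed.

Summing (9) gives $\hat\mu=(1-\alpha)\mu>0$, so $\hat p>0$ by (4). As $\alpha<1$ is maximal, the inequality defining $\mathcal N_w(2\beta_k)$ is tight at $\hat p$. For $r=\hat\mu w-\hat x\hat z$, identity (9) then gives

$$2\beta_k(1-\alpha)=\|r\|/(\omega\mu)\le(1-\alpha)\delta+\alpha^2\xi.$$

With (10), this proves the inequality in (7).

Let $\hat d=(\hat u,\hat v)$. By (4), $\|r\|=2\beta_k\omega\hat\mu\le\omega\hat\mu/2\le\min(\hat x\hat z)$. Hence Lemma 2.1 yields

$$\|(\hat u/\hat x,\,\hat v/\hat z)\|\le1\qquad\text{and}\qquad\|\hat u\hat v\|\le\|r\|^2/(\omega\hat\mu)=4\beta_k^2\omega\hat\mu.$$

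The first bound shows that $p^{k+1}\in\mathcal F$. By (5), $x^{k+1}z^{k+1}=\hat\mu w+\hat u\hat v$. Thus $\mu_{k+1}=\hat\mu$, and the second bound gives (8). Finally, $p^{k+1}\in\mathcal F_+$ by (4). $\square$

## 4 Convergence Properties

The local analysis uses the fixed linear map

$$T=J_{p^*}:V\to\mathbf R^n,\qquad T(u,v)=z^*u+x^*v,$$

which may be singular. We need two lemmas. The first expresses the maximizing property of the center in terms of $T$.

**Lemma 4.1** The weight vector $w$ lies in the range of $T$.

**Proof:** Let $g$ be orthogonal to the range of $T$. Then $gz^*\perp\ker A$ and $gx^*\perp\operatorname{range}A^T$, that is, $(gx^*,gz^*)\in V$. For small $|t|$, the pair $((e+tg)x^*,(e+tg)z^*)$ therefore lies in $\mathcal S$. The value of $\psi$ there is $\psi(p^*)\prod_i(1+tg_i)^{w_i}$. This is maximal at $t=0$, so $w^Tg=0$. $\square$

**Lemma 4.2** Let $p\in\mathcal N_w(1/2)$ with $\mu>0$ sufficiently small, and let $d$ be the predictor step at $p$. Then

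$$\text{(a)}\quad\|d\|=O(\mu),\qquad\qquad\text{(b)}\quad\|p-p^*\|=O(\mu+\delta).$$

The threshold for $\mu$ and the implied constants depend only on $A,b,c,w$.

**Proof:** Taking a fixed $(x',z')\in\mathcal F_+$ in (2) shows that the feasible points with $\mu\le1$ form a bounded set. Let $q\ge0$ range over a bounded subset of $\mathbf R^{2n}$. Then $p+q$ is bounded, and its complementary products are at least $\omega\mu/2$ by (4). The second bound of Lemma 2.1 gives

$$\|h\|=O\big(\|J_{p+q}h\|/\mu\big)\qquad\text{for all }h\in V.\tag{11}$$

We apply this estimate twice.

(a) The vector $T(p-p^*)=z^*x+x^*z$ is nonnegative, and its components sum to $n\mu$ by (2). Fix a linear right inverse of $T$ on its range. Applying it to this vector, we obtain $h=(u,v)\in V$ with

$$\|h\|=O(\mu)\qquad\text{and}\qquad z^*(x-u)+x^*(z-v)=0.$$

For each $i$, exactly one of $x_i^*$ and $z_i^*$ is nonzero. Hence $(x-u)(z-v)=0$, that is, $J_ph=xz+uv$. Adding $J_pd=-xz$, we get

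$$J_p(d+h)=uv=O(\mu^2).$$

By (11) with $q=0$, we have $d+h=O(\mu)$. This proves (a).

(b) By Lemma 4.1, we can fix $(\bar u,\bar v)\in V$ with $T(\bar u,\bar v)=w$. Let $q=(x',z')=p^*+\mu(\bar u,\bar v)$. By (5),

$$x'z'=\mu w+\mu^2\bar u\bar v.$$

For small $\mu$, each product $x_i'z_i'$ is positive, and so is one of its factors by strict complementarity. Thus $q>0$. Now $p-q\in V$ and

$$J_{p+q}(p-q)=2(xz-x'z')=2(xz-\mu w)-2\mu^2\bar u\bar v=O(\mu\delta+\mu^2).$$

By (11), $p-q=O(\delta+\mu)$. Since $q-p^*=O(\mu)$, this proves (b). $\square$

As usual, a positive sequence $\epsilon_k\to0$ converges *$Q$-superlinearly at the rate $1+\lambda$* if $\epsilon_{k+1}=O(\epsilon_k^{1+\lambda})$. A sequence converges *$R$-superlinearly* at that rate if its distance to the limit is $O(\epsilon_k)$ for some such $\epsilon_k$. We can now prove the main result.

**Theorem 4.1 (Zhang–El-Bakry)** Let $\{p^k\}$ be generated by Algorithm 3.1, with $\alpha_k<1$ for all $k$. Then:

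1. if $(x^0)^Tz^0\le2^{O(L)}$, and $\min(w)$ and the parameter $\beta$ are independent of $n$, then $(x^k)^Tz^k\le2^{-L}$ after $O(\sqrt nL)$ iterations;
2. $(x^k)^Tz^k\to0$ $Q$-superlinearly at the rate $1+\lambda$;
3. $(x^k,y^k,z^k)$ converges to the $w$-center $(x^*,y^*,z^*)$ $R$-superlinearly at the rate $1+\lambda$.

**Proof:** (1) Lemma 2.1 with $r=-x^kz^k$ gives $\xi_k\le n/(2\omega)$. Let $M=n/(2\beta\omega)\ge1$. Since $\xi_k^\lambda\le\max(1,\xi_k)$, inequality (7) implies $1\le\alpha_k+M\alpha_k^2$. Hence $\alpha_k\ge1/(2\sqrt M)$, and

$$\mu_k\le\Big(1-\sqrt{\beta\omega/(2n)}\Big)^k\mu_0.$$

This proves (1). It also shows that $\mu_k\to0$ without the extra hypotheses of (1).

(2) By Lemma 4.2(a), $\xi_k=O(\mu_k)$. So (7) gives $\mu_{k+1}=O(\mu_k^{1+\lambda})$.

(3) By (6) and (8), $\delta_{k+1}\le\delta_k/2+o(1)$, so $\delta_k\to0$. Let

$$\epsilon_k=\delta_k+\mu_k^{1-\lambda}.$$

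Then $\epsilon_k\to0$, and $\beta_k=O(\epsilon_k)$ by (6). From (8) and part (2),

$$\epsilon_{k+1}\le4\beta_k^2+O\big(\mu_k^{(1-\lambda)(1+\lambda)}\big)=O(\epsilon_k^{1+\lambda}).$$

By Lemma 4.2(b), $\|p^k-p^*\|=O(\mu_k+\delta_k)=O(\epsilon_k)$. The same bound follows for $y^k-y^*$. $\square$

## 5 Concluding Remarks

The proof consists of one orthogonality estimate, the analysis of one iteration, and two comparison points. The first point, $p-h$, is exactly complementary and controls the predictor step. The second, $q$, has complementary products $\mu w+O(\mu^2)$ and controls the distance to the center.

Lemma 4.2(b) also supplies a step that the original report leaves out. There, the rate in part (3) is deduced from part (2) and Hoffman's lemma. That lemma bounds the distance to $\mathcal S$, but the gap alone does not bound the distance to the center. For example, take $c=0$, the constraint $x_1+x_2=2$, and $w=e$. For small $|s|$, the pair $x=(1+s,1-s)$, $z=(\mu,\mu)$ has $\delta=\sqrt2|s|$. Its distance to $\mathcal S$ is $\sqrt2\mu$, whereas its distance to the center is $\sqrt{\delta^2+2\mu^2}$. A rate for $\delta_k$ is therefore needed, and (8) provides it.

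Finally, if $\beta_k$ is held equal to $\beta$, the lower bound in (10) becomes $\beta$, and the same argument gives $\mu_{k+1}=O(\mu_k^2)$. This recovers the quadratic convergence of the gap in the Mizuno-Todd-Ye algorithm (Refs. 3, 4). Our proof of part (3) does use the shrinking neighborhoods.
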